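\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{Ass}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ioob}{I_{n,M}^{OOB}}

\begin{document}
\begin{frontmatter}

\title{Consistency and Exact Asymptotic Bias of the Permutation Importance Measure
in Fully Grown Random Forests with Rare Random Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The permutation importance of a Random Forest is a standard tool for selecting variables in
regression. Ramosaj and Pauly proved that it is asymptotically unbiased if the features are
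independent and the forest is consistent. Later work allows dependent features, but needs
consistent trees. The trees used in practice, however, have leaves of bounded size, and
neither they nor their average need be consistent. We determine the $L_1$-limit of the
permutation importance for such trees without any consistency assumption. The result covers
the bootstrap, any number of trees, dependent features, heteroscedastic noise and every
bounded measurable regression function. The only change to Breiman's algorithm is that each
cut is drawn at random with an arbitrarily small probability, which for H\"older continuous
models may tend to zero. The limit is the theoretical importance plus an explicit bias. For
homoscedastic noise the bias vanishes if the features are independent, or the model is
additive, or the noise is symmetric. For heteroscedastic noise it can reverse the ranking of
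the variables.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Breiman's Random Forest \cite{breiman} averages regression trees that are grown on resamples
of the data by the greedy CART criterion. In the standard implementations the resample is a
bootstrap sample, and a tree is grown until each leaf holds a handful of observations. Most of
the theory concerns other regimes. It limits the number of leaves or lets the subsampling
fraction vanish \cite{sbv}, or it keeps the responses that place the cuts apart from those that
are averaged \cite{wa}. Some restriction is unavoidable: with one covariate, Chetverikov,
Shaikh and Wilhelm \cite{csw} show that the standard forest is inconsistent and can even be
asymptotically biased.

Forests are also used to rank and select variables. The Random Forest permutation importance
measure (RFPIM) of a feature records how much the Out-of-Bag (OOB) error of a tree increases
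when that feature is permuted, and averages this over the trees. Its theoretical counterpart
$I(j)$ was studied in \cite{zzk,gms}, and its behavior under dependent features was criticized
in \cite{strobl}.

Ramosaj and Pauly \cite{rp19} proved that the RFPIM is asymptotically unbiased for $I(j)$ when
the features are independent, sampling is without replacement, the permutations have no fixed
points, and the forest is $L_2$-consistent. The journal version \cite{rp23} adds consistency of
the RFPIM when the single trees are consistent. The result closest to ours is due to B\'enard,
Da Veiga and Scornet \cite[Theorem~1(ii)]{bds}. They obtain $L_1$-convergence to $I(j)$ for
dependent features, a continuous regression function and homoscedastic sub-Gaussian noise.
They assume that the population version of the tree is consistent, and that a tree grown on a
subsample of size $a_n$ has $o(a_n/\log^9 a_n)$ leaves. F\"oge et al.\ \cite{fsdp} prove a
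central limit theorem for additive models and depth-limited trees under a sufficient impurity
decrease condition. Each of these results derives the accuracy of the RFPIM from the accuracy
of the predictor. This route is closed for deep forests that are inconsistent.

This paper makes two contributions. The main one is to remove the consistency assumption. We
consider trees with leaves of bounded size in which the same responses place the cuts and form
the predictions. The cuts follow CART, except that each is drawn at random with a small
probability $\delta$. We show that the standardized error of such a tree does not vanish, but
has asymptotically the same distribution everywhere in the feature space. This gives the exact
limit of the RFPIM (Theorem~\ref{thm:main}). The conclusion of \cite{rp19} is strengthened from
convergence of the mean to $L_1$-convergence, uniformly in the number of trees, and it extends
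to the bootstrap, to ordinary permutations and to dependent features. Averages of inconsistent
forest predictions were also found to be useful in \cite{csw}, for treatment effects with one
covariate. Our second contribution is elementary and includes $\delta=0$: for independent
features we replace the consistency assumption of \cite{rp19} by a necessary and sufficient
condition (Proposition~\ref{prop:indep}).

\section{Model Framework and Random Forest}\label{sec:model}

Let $p$ be fixed and let $\mathcal D_n=\{(\bX_i,Y_i):i\le n\}$ consist of independent copies of
$(\bX,Y)$, where $\bX=(X_1,\dots,X_p)\in[0,1]^p$, $\E Y^2<\infty$ and
\begin{equation}\label{eq:model}
Y=m(\bX)+\sigma(\bX)\,\epsilon .
\end{equation}
The noise $\epsilon$ is independent of $\bX$ and has mean $0$ and variance $1$. A constant
$\sigma$ gives the model of \cite{rp19}. We write $\bX_{-j}$ for $\bX$ without its $j$-th
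coordinate.

Each tree is grown either on a subsample of size $a_n$ drawn without replacement, or on a
bootstrap sample, in which case we set $a_n=n$. An \emph{in-bag point} is an observation that
was drawn at least once, together with its multiplicity. When we count in-bag points, we count
distinct ones. The nodes of a tree are \emph{boxes}, that is, products
$A=A^{(1)}\times\dots\times A^{(p)}$ of intervals, and $|\cdot|$ denotes volume or length. A cut
$(j,z)$ divides $A$ into $A\cap\{x_j<z\}$ and $A\cap\{x_j\ge z\}$, both of which must contain
in-bag points. A leaf predicts the mean of its responses, weighted by their multiplicities. A
tree uses only its in-bag sample and its own randomization. We denote a generic tree by $T$ and
the $M$ trees of the forest by $T_1,\dots,T_M$. The finite and the infinite forest are
\[
m_{n,M}=\frac1M\sum_{t=1}^M T_t ,\qquad m_n(\bx)=\E[T(\bx)\mid\mathcal D_n].
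\]

We use three properties of the rule that grows the trees. Here $k\in\mathbb N$ and
$\delta\in(0,1]$.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} Given the in-bag sample, the nodes are processed with independent
randomization. The law of the decision at a node $A$ (to stop, or where to cut) is given by one
measurable rule. This rule is applied to the in-bag points in $A$ after $A$ has been shifted
and rescaled to the unit cube. It is unchanged if every response $y$ is replaced by $b+b'y$
with $b'\ne0$.
\item\label{T2} Every node with more than $k$ in-bag points is cut.
\item\label{T3} Let $j\le p$, and let $\mathcal Z$ be a Borel set of positions $z$ for which
$(j,z)$ leaves more than $k$ in-bag points on both sides of the node $A$. Then the cut of $A$
lies in $\{j\}\times\mathcal Z$ with probability at least $\delta|\mathcal Z|/(p|A^{(j)}|)$.
\end{enumerate}

For features with a density, Breiman's algorithm satisfies \ref{T1} and \ref{T2} for every
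fixed node size and every number $v_{try}$ of candidate directions. Our main example, which
also satisfies \ref{T3}, is the following modification. At each node that is to be cut, toss a
coin with success probability $\delta$. On success, draw $j$ uniformly from $\{1,\dots,p\}$ and
$z$ uniformly from $A^{(j)}$, and use $(j,z)$ if both sides contain in-bag points. In all other
cases use the usual CART cut. Random cut points go back at least to \cite{gew}, and mixing them
with optimized cuts by a coin toss is the device of the Bernoulli forests of \cite{wang}. We
impose no balance constraint on the cuts and no sample splitting.

Our object of study is the standardized error of a tree,
\[
e_n(\bx)=\frac{T(\bx)-m(\bx)}{\sigma(\bx)} .
\]
It will be compared with the error in the \emph{pure-noise model}, in which $\bX$ is uniform,
$m\equiv0$ and $\sigma\equiv1$, while the law of $\epsilon$, the resampling and the rule remain
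the same. Let $\xi_n$ be the prediction of a tree in the pure-noise model at an independent
uniform point. Because the cuts depend on the responses, $\xi_n$ is not an average of
independent errors, and there is no general reason for it to be centered.

\section{Permutation Importance of the Random Forest}\label{sec:main}

Let $\mathcal O_t$ be the set of OOB indices of the $t$-th tree and $\gamma_t$ its size. Given
everything else, let $\pi_{j,t}$ be uniform either on all permutations of $\mathcal O_t$ or on
those without fixed points. Let $\bX_i^{\pi_{j,t}}$ be $\bX_i$ with its $j$-th coordinate taken
from observation $\pi_{j,t}(i)$. The RFPIM is
\begin{equation}\label{eq:rfpim}
\Ioob(j)=\frac1M\sum_{t=1}^M\frac1{\gamma_t}\sum_{i\in\mathcal O_t}
\Big\{\big(Y_i-T_t(\bX_i^{\pi_{j,t}})\big)^2-\big(Y_i-T_t(\bX_i)\big)^2\Big\},
\end{equation}
where a tree with $\gamma_t\le1$ contributes $0$. Let $\bX^{[j]}$ be $\bX$ with $X_j$ replaced
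by a copy that is independent of $(\bX,\epsilon)$. The theoretical importance of
\cite{zzk,gms} is
\[
I(j)=\E\big(Y-m(\bX^{[j]})\big)^2-\E\big(Y-m(\bX)\big)^2=\E\big(m(\bX)-m(\bX^{[j]})\big)^2 .
\]

Theorem~1 of \cite{rp19} concerns independent features, bounded $m$, constant $\sigma$,
subsampling and permutations without fixed points. We read independence as independence of
$X_j$ and $\bX_{-j}$, which is what its proof uses. The theorem assumes that
\begin{equation}\label{eq:cons}
\E\big(m_n(\bX)-m(\bX)\big)^2\longrightarrow0 .
\end{equation}
It concludes that $\E\Ioob(j)=0$ for uninformative features, and that
$\lim_n\lim_M\E\Ioob(j)=I(j)$ for informative ones. We work with the following conditions
instead.

\begin{Ass}\leavevmode
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\bX$ has a density $f$. The functions $f,m,\sigma$ are measurable, and for some
$D\ge1$ they satisfy $|m|\le D$ and $1/D\le f,\sigma\le D$ on $[0,1]^p$.
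\item\label{B2} $\epsilon$ has a density, and $\E|\epsilon|^q<\infty$ for some $q>2$.
\item\label{B3} Resampling is by the bootstrap, or by subsampling with $a_n\to\infty$ and
$n-a_n\to\infty$.
\item\label{B4} The rule satisfies \ref{T1}--\ref{T3} with $k$ fixed, and one of the following
holds.
\begin{enumerate}[label=(\roman*)]
\item The rule and $\delta>0$ do not depend on $n$.
\item The rule and $\delta=\delta_n$ may depend on $n$, with $\log(1/\delta_n)=o(\log\log a_n)$,
and $f$, $m$, $\sigma$ and the density of $\epsilon$ are H\"older continuous.
\end{enumerate}
\end{enumerate}
\end{Ass}

None of these conditions refers to the performance of the forest. The condition on $f$ is that
of \cite{bds}. It allows dependence, and it keeps permuted points inside the support of the
data. Under \ref{B4}(i) the function $m$ may have arbitrary interactions and discontinuities.
Condition \ref{B4}(ii) allows, for example, $\delta_n=1/\log\log a_n$, so that the probability
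of departing from CART at a node tends to zero.

We first record what can be said for an arbitrary rule, and hence for Breiman's unmodified
algorithm.

\begin{proposition}\label{prop:indep}
Assume model \eqref{eq:model}, and let $X_j$ be independent of $\bX_{-j}$. Put
\[
g_j(\bX)=m(\bX)-\E[m(\bX)\mid\bX_{-j}],\qquad
b_n(j)=\E\big[g_j(\bX)\big(m_n(\bX)-m(\bX)\big)\big].
\]
\begin{enumerate}[label=(\alph*)]
\item If $m$ does not depend on $x_j$, then $\E\Ioob(j)=0$ for all $n$ and $M$.
\item For subsampling with $a_n\le n-2$ and permutations without fixed points,
$\E\Ioob(j)=I(j)+2b_n(j)$ for all $M$. In this case, and also under \ref{B3} with either kind
of permutation, $\E\Ioob(j)\to I(j)$ if and only if $b_n(j)\to0$.
\item Under \ref{B1}--\ref{B3}, \ref{T2} and \eqref{eq:cons}, we have
$I_{n,M_n}^{OOB}(j)\to I(j)$ in $L_1$ whenever $M_n\to\infty$.
\end{enumerate}
\end{proposition}

Since \eqref{eq:cons} implies $b_n(j)\to0$, parts (a) and (b) contain the theorem of
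\cite{rp19}. Indeed, $b_n(j)$ corresponds to the covariance term that is bounded there by the
Cauchy--Schwarz inequality. Now $g_j(\bX)$ has mean zero. So the prediction error need not be
small, provided that it is unrelated to the location. The next proposition establishes this,
and its proof is the main work of the paper.

\begin{proposition}\label{prop:hom}
Assume \ref{B1}--\ref{B4}. For every bounded measurable $g$ and every continuous $\varphi$ of at
most quadratic growth,
\begin{equation}\label{eq:hom}
\E\left|\int_{[0,1]^p}g(\bx)\,\varphi(e_n(\bx))\,d\bx
-\E[\varphi(\xi_n)]\int_{[0,1]^p}g(\bx)\,d\bx\right|\longrightarrow0 ,
\end{equation}
and $\sup_n\E\xi_n^2<\infty$. Under \ref{B4}(i), $\xi_n$ converges in distribution, together
with its first two moments, to a variable $\xi$ with $\E\xi^2>0$. The law of $\xi$ depends only
on $p$, the rule, the law of $\epsilon$, and on whether the bootstrap or subsampling is used.
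\end{proposition}

In particular, the trees are inconsistent under \ref{B4}(i). The RFPIM is computed from these
single trees, and it nevertheless has an explicit limit. This is our main result.

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model} and \ref{B1}--\ref{B4}. For $j\in\{1,\dots,p\}$ put
\[
\Delta_n(j)=2\,\E[\xi_n]\;\E\big[\big(m(\bX^{[j]})-m(\bX)\big)\sigma(\bX^{[j]})\big]
+\E[\xi_n^2]\;\E\big[\sigma^2(\bX^{[j]})-\sigma^2(\bX)\big].
\]
Then
\[
\sup_{M\ge1}\ \E\big|\Ioob(j)-I(j)-\Delta_n(j)\big|\longrightarrow0\qquad\text{as }n\to\infty .
\]
Under \ref{B4}(i), $\Delta_n(j)$ converges to the same expression with $\xi$ in place of $\xi_n$.
\end{theorem}

\begin{corollary}\label{cor}
Under \ref{B1}--\ref{B4}, the RFPIM converges to $I(j)$ in $L_1$, uniformly in $M$, and is
therefore asymptotically unbiased, in each of the following cases:
\begin{enumerate}[label=(\alph*)]
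\item $\sigma$ is constant and $X_j$ is independent of $\bX_{-j}$;
\item $\sigma$ is constant and $\epsilon$ is symmetric;
\item $\sigma$ is constant and $m$ is the sum of a function of $x_j$ and a function of
$\bx_{-j}$;
\item neither $m$ nor $\sigma$ depends on $x_j$, in which case $I(j)=0$.
\end{enumerate}
\end{corollary}

Case (a) is the setting of \cite{rp19}, without the assumption \eqref{eq:cons}. Cases (b)--(d)
allow dependent features and carry the limit found in \cite{bds} over to leaves of bounded
size. In general, the algorithm affects the limit only through the two numbers $\E\xi_n$ and
$\E\xi_n^2$, which do not depend on $f$, $m$, $\sigma$ or $j$.

The difficulty in Proposition~\ref{prop:hom} is that a node has been selected by looking at the
responses inside it. These responses are therefore not a fresh sample, and uniform
concentration bounds such as those of \cite{ww} do not reach nodes of bounded size. We argue
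conditionally on the data instead. With a small probability, $2p$ consecutive random cuts
replace all faces of the current node, and the tree starts again in a randomly placed box. For
most nodes, the average over these boxes is close to an expectation under pure noise. A
counting argument shows that no choice of cuts can give much volume to the remaining nodes.
Repeating the attempt on many scales makes the tree forget where it started.

\section{Examples}\label{sec:examples}

We illustrate the theorem by three examples that can be treated exactly. Throughout, the rule
is CART with random cuts and a fixed $\delta>0$.

\textbf{Non-additive link functions.} The simulations in \cite{rp19} use uniform features and
Gaussian noise. They include the link function $2\sin(\bx^\top\boldsymbol\beta+2)$ and a
discontinuous, piecewise linear one. Neither is additive, so \eqref{eq:cons} cannot be obtained
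from \cite{sbv}. Corollary~\ref{cor}(b) applies to both. It continues to apply if the uniform
law is replaced by any density satisfying \ref{B1}.

\textbf{An inconsistent forest.} Take the pure-noise model with $p=k=1$ and the bootstrap. Then
\ref{B1}--\ref{B4} hold for Gaussian noise, but \eqref{eq:cons} fails, as we verify at the end
of the Appendix. Hence Theorem~\ref{thm:main} cannot be proved by establishing
\eqref{eq:cons}.

\textbf{A reversed ranking.} Let $p=3$, $\psi(\bx)=(2x_1-1)(2x_2-1)$, and
\[
f=1-\psi/2,\qquad \sigma^2=2+\psi,\qquad m(\bx)=\beta x_3 .
\]
Then $I(1)=0$ and $I(3)=\beta^2/6$. The vector $\bX^{[1]}$ is uniform, so
$\E\sigma^2(\bX^{[1]})=2$, whereas $\E\sigma^2(\bX)=2-1/18$. Moreover $\Delta_n(3)=0$, because
$X_3$ is independent of $(X_1,X_2)$ and $\sigma$ does not depend on $x_3$. Thus, in $L_1$,
\[
\Ioob(1)\longrightarrow\frac{\E\xi^2}{18}>0,\qquad \Ioob(3)\longrightarrow\frac{\beta^2}6 .
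\]
If $0<\beta^2<\E\xi^2/3$, a feature that does not enter $m$ outranks the only one that does,
with probability tending to one. More data or more trees do not help. With $f=1+\psi/2$, the
limit of $\Ioob(1)$ is negative.

\section{Conclusion}

The permutation importance does not need a consistent predictor. For trees with leaves of
bounded size and rare random cuts, it converges to the theoretical importance plus a bias that
is determined by two moments of a pure-noise tree. The bias is zero for independent features
and homoscedastic noise, and in several models with dependent features. It can be non-zero
when dependence and heteroscedasticity occur together.

Two questions remain open. First, we have not proved Theorem~\ref{thm:main} for $\delta=0$. For
Breiman's unmodified cuts we obtain only Proposition~\ref{prop:indep}. Second, we have not
determined $\E\xi$ for asymmetric noise. By Theorem~\ref{thm:main}, this number alone decides
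whether the RFPIM is asymptotically unbiased in all homoscedastic models with that noise.

\section{Appendix}

We prove Proposition~\ref{prop:indep}, Proposition~\ref{prop:hom} and Theorem~\ref{thm:main} in
this order, each after the lemmas it needs. Write $a=a_n$. The letters $C,c$ denote positive
constants that may change from line to line and never depend on $n$, $\delta$ or the rule,
except through $k$. Fix $q'\in(2,q)$. Let $\omega$ be the in-bag sample of $T$. Let $\bU$ be an
independent uniform point of the cube, and let $A_0\supset A_1\supset\cdots$ be the nodes
containing $\bU$. We call this sequence the \emph{path}; it stays at its leaf once it gets
there.

\subsection*{Bounds for arbitrary cuts}

A \emph{dyadic box of order $d$} is a product of dyadic intervals that has volume $2^{-d}$. An
interval of length $l$ contains a dyadic interval of length greater than $l/4$. Hence every box
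$A$ in the cube contains a dyadic box of volume greater than $4^{-p}|A|$. If
$2^{-d}\le4^{-p}|A|$, this box can be sliced along the first coordinate into dyadic boxes of
order $d$.

Call a family of disjoint boxes \emph{separable} if every subfamily with at least two members
is divided into two non-empty parts by a hyperplane $\{x_j=z\}$ that meets the interior of none
of its members. Disjoint nodes of a tree are separable: use the cut of their last common
ancestor. The family remains separable if each node is replaced by one box inside it, or by
parallel slices of such a box. The halving argument in the next proof is familiar from dyadic
tilings \cite{jrs,ahkww}.

\begin{lemma}\label{lem:pack}
Let $\alpha=\log_2(3p)$. Suppose that the dyadic boxes of order $d$ are marked at random, and
that for every $t$, any $t$ disjoint ones are all marked with probability at most $\theta^t$.
Let $Z$ be the largest total volume of a separable family of marked boxes. Then, for $\beta>0$,
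\[
\Prob(Z\ge\beta)\le\big(\theta\,(4/\beta)^\alpha\big)^{\lceil\beta2^d\rceil}.
\]
\end{lemma}

\begin{proof}
We count the separable families of $t\le2^d$ dyadic boxes of order $d$. Suppose a non-empty
separable family lies in a dyadic box $R$ of order less than $d$. Then there is a direction in
which no member has the same side as $R$. For a single member this holds because its volume is
smaller; otherwise take the direction of a separating hyperplane. If $R$ is halved in this
direction, each member lies in one of the halves.

Starting from the cube, record this direction and which halves are occupied, which gives $3p$
possibilities. Continue in the occupied halves until order $d$ is reached. The record
determines the family, and no record is a proper prefix of another. At most $\min(2^i,t)$ boxes
of order $i$ are visited, so the length of the record is at most
\[
\sum_{i<d}\min(2^i,t)\le t\big(2+\log_2(2^d/t)\big).
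\]
There are therefore at most $(4\cdot2^d/t)^{\alpha t}$ families. For $\beta\le1$, take
$t=\lceil\beta2^d\rceil$ and apply the union bound. For $\beta>1$ there is nothing to prove.
\end{proof}

The $2p$ \emph{outer quarters} of a box are obtained by restricting one side to its first or
last quarter. A box is \emph{sparse} if one of its outer quarters contains at most $k$ in-bag
points. Under \ref{T2}, every leaf is sparse.

\begin{lemma}\label{lem:sparse}
Assume \ref{B1}--\ref{B3} and \ref{T2}.
\begin{enumerate}[label=(\alph*)]
\item For $V>0$, the path contains a sparse node of volume at least $V$ with probability at
most $C\exp(-caV)$, where $C$ and $c$ depend only on $p,k,D$.
\item $\sup_n\E|e_n(\bU)|^{q'}<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $V\le1$. There are at least $a/2$ in-bag points, except with probability
$C\exp(-ca)$; for the bootstrap this follows from the bounded differences inequality. Condition
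on multiplicities for which this holds. The in-bag points are then independent with density
$f$.

Let $d$ be the smallest integer with $2^{-d}\le4^{-p-1}V$. Mark the dyadic boxes of order $d$
that contain at most $k$ in-bag points. The number $N$ of in-bag points in $t$ given disjoint
boxes is binomial with mean at least $at2^{-d}/(2D)$. Therefore
\[
\Prob(N\le kt)\le\exp(kt)\,\E\exp(-N)\le\theta^t,\qquad
\theta=\exp\big(k-a2^{-d}/(4D)\big).
\]
If $\theta<1$, Lemma~\ref{lem:pack} with $\beta=4\theta^{1/(2\alpha)}$ gives
$\E Z\le\beta+\theta^{1/2}\le5\theta^{1/(2\alpha)}$. This bound is trivial for $\theta\ge1$.

The maximal sparse nodes $A$ with $|A|\ge V$ are disjoint. In one of its outer quarters, each
contains a dyadic box of volume at least $4^{-p-1}|A|$ whose slices of order $d$ are all marked.
These slices together form a separable family. So the nodes have total volume at most
$4^{p+1}Z$, which proves (a).

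(b) We have $|e_n(\bU)|\le2D^2+D^2\epsilon^*$, where $\epsilon^*$ is the largest $|\epsilon_i|$
among the in-bag points in the leaf of $\bU$. The leaves of volume less than $V$ that contain an
in-bag point with $|\epsilon_i|>y$ have expected total volume at most $aV\Prob(|\epsilon|>y)$.
Taking $aV=(\log y)^2$ and using (a), we get for $y\ge3$
\[
\Prob(\epsilon^*>y)\le C\exp\big(-c(\log y)^2\big)+Cy^{-q}(\log y)^2 .\qedhere
\]
\end{proof}

Let $S=\gamma^{-1}\sum_iH_i$ be the contribution of $T$ to \eqref{eq:rfpim}, where $H_i$ is the
term in braces. Let $\pi$ be the permutation, and let $\rho$ be the fraction of OOB indices that
it moves, with $S=\rho=0$ if $\gamma\le1$. Let $\mathcal G$ be generated by the resampling, the
in-bag observations, the randomization of the tree and $\pi$. Given $\mathcal G$, the OOB
observations are independent copies of $(\bX,Y)$. If $\pi(i)=i$, then $H_i=0$. Otherwise
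$(\bX_i,\bX_i^\pi,Y_i)$ is distributed as $(\bX,\bX^{[j]},Y)$. Since the noise is centered,
\begin{equation}\label{eq:J}
\E[S\mid\mathcal G]=\rho J(T),\qquad
J(T)=\E\Big[\big(m(\bX)-T(\bX^{[j]})\big)^2-\big(m(\bX)-T(\bX)\big)^2\,\Big|\,T\Big].
\end{equation}

\begin{lemma}\label{lem:oob}
Under \ref{B1}--\ref{B3} and \ref{T2}, we have $\E|S-J(T)|\to0$.
\end{lemma}

\begin{proof}
Put $s=q'/2>1$. The vectors $\bX$ and $\bX^{[j]}$ have bounded densities, so
\[
\E[|H_i|^s\mid\mathcal G]\le\Gamma,\qquad |J(T)|^s\le\Gamma,\qquad\text{where }
\Gamma=C\Big(1+\int|e_n|^{q'}\Big).
\]
By Lemma~\ref{lem:sparse}(b), $\E\Gamma\le C$. Given $\mathcal G$, the variable $H_i$ is
independent of $H_{i'}$ unless $i'\in\{i,\pi(i),\pi^{-1}(i)\}$. Truncating the $H_i$ at level
$y$ gives, for $\gamma\ge2$,
\[
\E\big[|S-\rho J(T)|\bigm|\mathcal G\big]\le y\sqrt{3/\gamma}+2\Gamma y^{1-s}.
\]
By \ref{B3}, $\gamma\to\infty$ and $\rho\to1$ in probability. Letting $n\to\infty$ and then
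$y\to\infty$ shows that $\E|S-\rho J(T)|\to0$. Finally, $\E|(1-\rho)J(T)|\to0$ by H\"older's
inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
All expectations are finite because $|T|\le\max_i|Y_i|$. By independence, $\bX^{[j]}$ has the
law of $\bX$, and $\E[m(\bX)\mid\bX^{[j]}]=\E[m(\bX)\mid\bX_{-j}]$. Expanding the squares in
\eqref{eq:J} gives $J(T)=2\E[g_j(\bX)T(\bX)\mid T]$. The same identity holds with $m$ in place of
$T$, and $J(m)=I(j)$. Hence
\begin{equation}\label{eq:linear}
J(T)=I(j)+2\E\big[g_j(\bX)(T(\bX)-m(\bX))\mid T\big],\qquad \E J(T)=I(j)+2b_n(j).
\end{equation}
Moreover, $\E\Ioob(j)=\E[\rho J(T)]$ for every $M$. In case (a) we have $g_j=0$ and $J(T)=0$.

For (b), under subsampling $\rho$ is independent of $T$, and its mean is $1$ or
$1-1/(n-a_n)$ according to the kind of permutation. Under the bootstrap, $\gamma$ is independent
of the data, and $\gamma\ge n/4$ except with probability $C\exp(-cn)$. Thus
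\[
\E|(1-\rho)J(T)|\le C\,\E\Big[\frac1{\max(\gamma,1)}\Big]\,\E\max_i|Y_i|
\le\frac Cn\sqrt{n\,\E Y^2}\longrightarrow0 .
\]
In all cases (b) follows from \eqref{eq:linear}.

For (c), Lemma~\ref{lem:oob} and \eqref{eq:linear} give, uniformly in $M$,
\[
\E|\Ioob(j)-I(j)|\le o(1)+C\big\{\E(m_{n,M}(\bX)-m(\bX))^2\big\}^{1/2}.
\]
The trees are independent and identically distributed given the data. By
Lemma~\ref{lem:sparse}(b), the last expectation is therefore at most
$\E(m_n(\bX)-m(\bX))^2+C/M$.
\end{proof}

\subsection*{The effect of the random cuts}

From now on assume \ref{B1}--\ref{B4}. Given $\omega$, the path is a Markov chain up to its
leaf: the rule chooses a cut, and a child is entered with probability proportional to its
volume. Given $\omega$ and the path up to a node, $\bU$ is uniform on that node. Let $\tau(V)$
be the first $r$ with $|A_r|\le V$, or $\infty$ if there is none. For a function $g$ and a box
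$A$, put
\[
g_A=\frac1{|A|}\int_Ag,\qquad \osc_g(A)=\frac1{|A|}\int_A|g-g_A|,\qquad
\osc=\osc_f+\osc_m+\osc_\sigma .
\]

\begin{lemma}\label{lem:path}
Write $\tau=\tau(V)$.
\begin{enumerate}[label=(\alph*)]
\item For $0<V<1$ and $K\ge2$, with the constants of Lemma~\ref{lem:sparse}(a),
\[
\Prob(\tau=\infty\text{ or }|A_\tau|<V/K)\le C\exp(-caV)+8/(\delta K).
\]
\item For bounded measurable $g$, the quantity
$\sup_{V\le a^{-1/2}}\E[\osc_g(A_\tau);\tau<\infty]$ tends to $0$. It is at most $Ca^{-c\delta}$
if $g$ is H\"older continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
At a node that is not sparse, \ref{T3} applies to the middle half of every side. So for each
$j$, with probability at least $\delta/(2p)$, the node is cut in direction $j$ and the $j$-th
sides of both children are at most $3/4$ as long as before.

(a) Consider the volumes in $(V(4/3)^i,V(4/3)^{i+1}]$, where $i\ge0$. Each non-sparse node of the
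path in this range is the last node in the range with conditional probability at least
$\delta/2$. The expected number of such nodes is thus at most $2/\delta$. Each has at most one
child of volume less than $V/K$, and this child is entered with probability at most
$(3/4)^i/K$. Summing over $i$ gives $8/(\delta K)$. Sparse nodes of volume greater than $V$,
which include leaves, are covered by Lemma~\ref{lem:sparse}(a).

(b) Let $r=\lfloor\frac14\log_2a\rfloor$. Given the tree, $A_r$ has at most $2^r$ possible
values, so $\Prob(|A_r|\le a^{-1/2})\le a^{-1/4}$. Outside this event and one of probability
$C\exp(-c\sqrt a)$, we have $\tau>r$ and none of $A_0,\dots,A_r$ is sparse. A step from a
non-sparse node multiplies the expected length of each side by at most $1-\delta/(8p)$. Hence
\[
\E[\operatorname{diam}A_\tau;\tau<\infty]\le Ca^{-c\delta},
\]
and this tends to $0$ under \ref{B4}. The claim follows for continuous $g$, and Jensen's
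inequality gives the rate for H\"older continuous $g$. For general $g$ and continuous
$\tilde g$, the fact that $\bU$ is uniform on $A_\tau$ gives
\[
\E[\osc_g(A_\tau);\tau<\infty]\le\E[\osc_{\tilde g}(A_\tau);\tau<\infty]+2\int|g-\tilde g| ,
\]
and the last integral can be made arbitrarily small.
\end{proof}

Fix $\eta\in(0,1/8)$ and a compactly supported $C^1$ function $\varphi$ with $|\varphi|\le1$.
Constants may now depend on both. For a box $B$ that contains in-bag points, let $T_B$ be the
tree grown from the root $B$, and put
\[
\Psi(B)=\E\left[\frac1{|B|}\int_B\varphi\Big(\frac{T_B(\bx)-m(\bx)}{\sigma(\bx)}\Big)d\bx
\,\middle|\,\omega\right].
\]
Put $\Psi(B)=0$ for other boxes. By \ref{T1}, $\Psi(B)$ depends only on the in-bag points in
$B$. When the path has just entered $B$, the conditional expectation of $\varphi(e_n(\bU))$
given $\omega$ and the path so far is $\Psi(B)$. Let $\chi(B)=1$ if $B$ and each of its $2p$
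translates that share a face with it contain more than $k$ in-bag points, and let $\chi(B)=0$
otherwise.

Let $R$ be a box, $\lambda_R=a\int_Rf$ and $v\ge1$. Suppose that
$h=(v/\lambda_R)^{1/p}\le1/12$. Define $\mu_{R,v}$ as the law of the following random box $B$.
Its center is uniform on the box that has the same center as $R$ and half its side lengths.
Independently, its side lengths are $hs_j|R^{(j)}|$, where $s_1,\dots,s_p$ are independent and
uniform on $[1,2]$. The concentric threefold enlargement of $B$ lies in $R$, and
$|B|\ge h^p|R|$. Let $dB$ denote Lebesgue measure on the $2p$ endpoints of a box. On its support,
\begin{equation}\label{eq:mu}
\mu_{R,v}(dB)=2^ph^{-p}|R|^{-2}\,dB .
\end{equation}

In the \emph{Poisson model}, the features form a Poisson process of intensity $af$, and the
responses follow \eqref{eq:model}. The multiplicities equal $1$ for subsampling, and are
independent Poisson$(1)$ variables for the bootstrap. Points of multiplicity $0$ are not in-bag.
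If we condition both the number of points and the sum of the multiplicities to equal $a$, we
recover the law of $\omega$. By Stirling's formula, every event $\mathcal E$ determined by
$\omega$ therefore satisfies
\begin{equation}\label{eq:depoi}
\Prob(\mathcal E)\le Ca\,\Prob_{\rm Poi}(\mathcal E).
\end{equation}

Let $\E_0$ refer to the Poisson model on $R$ with constant intensity $\lambda_R/|R|$,
$m\equiv0$ and $\sigma\equiv1$, and to an independent box $B\sim\mu_{R,v}$. Given $B$, the
expected number of points in $B$ is $vs_1\cdots s_p$. By \ref{T1}, the numbers
\[
\E_0\chi(B)\qquad\text{and}\qquad u(v)=\frac{\E_0[\chi(B)\Psi(B)]}{\E_0\chi(B)}\in[-1,1]
\]
therefore do not depend on $R$, $a$, $f$, $m$ or $\sigma$. Fix $v_0\ge1$, depending only on $p$
and $k$, such that $\E_0\chi(B)\ge3/4$ for all $v\ge v_0$. Call $R$ \emph{$v$-typical} if
\begin{equation}\label{eq:typical}
\int\chi\,d\mu_{R,v}\ge\frac12\qquad\text{and}\qquad
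\Big|\int\chi\,(\Psi-u(v))\,d\mu_{R,v}\Big|\le\eta .
\end{equation}
This property depends only on the in-bag points in $R$.

Let $\varpi(t)$ be the supremum of the total variation distance between the laws of
$b+b'\epsilon$ and $\epsilon$ over $|b|+|b'-1|\le t$. Put $\Omega(w)=\sqrt w+\varpi(D\sqrt w)$.
Translations and dilations act continuously on $L_1$, so $\Omega(w)\to0$ as $w\to0$ by
\ref{B2}. Suppose the density of $\epsilon$ is H\"older continuous with exponent $\nu\le1$.
Splitting the integral at $\pm y$ then gives $\varpi(t)\le Cy(ty)^\nu+Cy^{-2}$ for $t\le1/2$ and
$y\ge1$. So in this case $\Omega(w)\le Cw^c$ for $w\le1$.

\begin{lemma}\label{lem:typical}
There is a constant $C_1$, depending only on $p,D,\varphi,\eta$, with the following property.
If $v\ge v_0$, $\lambda_R\ge12^pv$ and $\osc(R)\le w\le1$, then
\[
\Prob_{\rm Poi}(R\text{ is not $v$-typical})\le C_1\big(v/\lambda_R+\lambda_R\Omega(w)\big).
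\]
\end{lemma}

\begin{proof}
First work under $\E_0$. The two integrals in \eqref{eq:typical} have means at least $3/4$ and
exactly $0$, respectively. Their integrands are bounded by $2$, and are independent for two
boxes whose threefold enlargements are disjoint. For two independent draws from $\mu_{R,v}$, the
enlargements meet with probability at most $(24h)^p$. Both variances are thus at most
$4\cdot24^pv/\lambda_R$. By Chebyshev's inequality, \eqref{eq:typical} holds with $\eta/2$ in
place of $\eta$, except with probability $Cv/\lambda_R$.

In the general Poisson model, replace each response $Y$ in $R$ by $(Y-m_R)/\sigma_R$. Outside a
fraction $\sqrt w$ of $R$, we have $|m-m_R|+|\sigma-\sigma_R|\le\sqrt w$. At such a location, the
law of the new response is within $\varpi(D\sqrt w)$ of that of $\epsilon$. The intensity measure
of the transformed marked process therefore differs from the one under $\E_0$, in total
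variation norm, by at most
\[
a|R|\big(w+2D\sqrt w+2D\varpi(D\sqrt w)\big)\le C\lambda_R\Omega(w).
\]
So the two processes can be coupled to agree except with this probability.

Let $\Psi^0$ be defined like $\Psi$, with $m_R$ and $\sigma_R$ in place of $m(\bx)$ and
$\sigma(\bx)$. By \ref{T1}, on the event of agreement, $\Psi^0$ is the function $\Psi$ of the
process under $\E_0$. Since $\varphi'(z)$ and $z\varphi'(z)$ are bounded, every $B$ in the
support of $\mu_{R,v}$ satisfies
\[
|\Psi(B)-\Psi^0(B)|\le\frac C{|B|}\int_R\big(|m-m_R|+|\sigma-\sigma_R|\big)
\le Cwh^{-p}\le C\lambda_R\Omega(w).
\]
If the right-hand side is at most $\eta/2$, the lemma follows. Otherwise the asserted bound
exceeds $1$ for a large enough $C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
\emph{Step 1: the scales.} Choose $K_0\ge8/\eta$ such that $C\exp(-cK_0)\le\eta$ for the
constants of Lemma~\ref{lem:sparse}(a). Define, in this order,
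\begin{gather*}
K=\frac{K_0}\delta,\qquad \beta=\frac\eta{4^pK},\qquad
\theta=\frac12\Big(\frac\beta4\Big)^\alpha,\qquad
\Lambda=D\max\Big(12^p,\frac{2C_1}\theta\Big),\qquad Q=2\cdot4^pK\Lambda D,\\
\kappa=\frac{(\delta/p)^{2p}}{2^{p+1}Q^3},\qquad
L=\Big\lceil\frac{\log(1/\eta)}\kappa\Big\rceil,\qquad
v_\ell=v_0Q^{L-\ell}\quad(\ell=1,\dots,L),
\end{gather*}
and
\[
\bar u=\sum_{\ell=1}^L\kappa(1-\kappa)^{\ell-1}u(v_\ell)\in[-1,1].
\]
The number $\bar u$ is the same for all $(f,m,\sigma)$ that satisfy \ref{B1} with the given $D$.
These include the pure-noise model. Under \ref{B4}(i), $\bar u$ does not depend on $n$ or $a$
either.

Let $d_\ell$ be the integer with $\Lambda v_\ell\le a2^{-d_\ell}<2\Lambda v_\ell$. Put
$V_\ell=4^pK2^{-d_\ell}$ and $\tau_\ell=\tau(V_\ell)$. Then $V_1>\dots>V_L$, and
\begin{equation}\label{eq:V}
\frac Ka\le V_\ell<\frac{Qv_\ell}{aD},\qquad\text{so that}\qquad
V_{\ell+1}<\frac{v_\ell}{aD}\quad(\ell<L).
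\end{equation}
Let $w_n>0$ be such that $w_n^2$ bounds $\E[\osc(A_{\tau(V)});\tau(V)<\infty]$ for all
$V\le a^{-1/2}$. By Lemma~\ref{lem:path}(b) we can take $w_n\to0$, and $w_n\le Ca^{-c\delta}$
under \ref{B4}(ii). We claim that
\begin{equation}\label{eq:small}
\sqrt a\,V_1\to0,\qquad Kw_n\to0,\qquad \Lambda v_1\Omega(w_n)/\theta\to0,\qquad
aK2^{-\beta\sqrt a}\to0 .
\end{equation}
Under \ref{B4}(i) this is clear, since $K,\beta,\theta,\Lambda,Q,v_1$ are fixed. Under
\ref{B4}(ii), the numbers $K,1/\beta,1/\theta,\Lambda,Q,L$ are at most $C\delta^{-C}$, so
$v_1\le\exp(C\delta^{-C})$. Also $\Omega(w_n)\le Ca^{-c\delta}$. The claim follows because
$\delta^{-C}=o(\delta\log a)$ for every $C$. From now on, $n$ is large.

\medskip\noindent\emph{Step 2: most nodes contain a typical box.} In every box $A$ with
$V_\ell/K\le|A|\le V_\ell$, select a dyadic box $R_\ell(A)$ of order $d_\ell$ by a fixed
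deterministic rule. Call level $\ell$ \emph{good} if $\tau_\ell<\infty$,
$|A_{\tau_\ell}|\ge V_\ell/K$, and $R_\ell(A_{\tau_\ell})$ is $v_\ell$-typical. We show that
\begin{equation}\label{eq:good}
\Prob(\text{level $\ell$ is not good})\le4\eta\qquad(\ell=1,\dots,L).
\end{equation}
By Lemma~\ref{lem:path}(a) and \eqref{eq:V}, the first two requirements hold except with
probability $2\eta$. When they hold,
$\osc(R_\ell(A_{\tau_\ell}))\le2\cdot4^pK\osc(A_{\tau_\ell})$. By Markov's inequality, this
exceeds $w_n$ with probability at most $2\cdot4^pKw_n\to0$.

Mark a dyadic box $R$ of order $d_\ell$ if $\osc(R)\le w_n$ and $R$ is not $v_\ell$-typical.
Every box of this order has $\Lambda v_\ell/D\le\lambda_R\le2D\Lambda v_\ell$. By
Lemma~\ref{lem:typical} and \eqref{eq:small}, it is marked in the Poisson model with probability
at most
\[
C_1D/\Lambda+2C_1D\Lambda v_1\Omega(w_n)\le\theta .
\]
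Disjoint boxes are marked independently in that model. Since $2^{d_\ell}\ge\sqrt a$,
Lemma~\ref{lem:pack} and \eqref{eq:depoi} give $\Prob(Z\ge\beta)\le Ca2^{-\beta\sqrt a}$ for the
actual sample.

Given the tree, the possible values of $A_{\tau_\ell}$ are disjoint nodes, so their selected
boxes form a separable family. The nodes whose selected box is marked thus have total volume at
most $4^pKZ$. The probability that $\bU$ lies in one of them is at most
\[
4^pK\,\E Z\le\eta+CaK2^{-\beta\sqrt a}=\eta+o(1).
\]
All these bounds are uniform in $\ell$, and \eqref{eq:good} follows.

\medskip\noindent\emph{Step 3: starting again in a random box.} Condition on $\omega$ and on the
path up to $\tau_\ell$, and suppose that level $\ell$ is good. Write $A=A_{\tau_\ell}$,
$R=R_\ell(A)$ and $\mu=\mu_{R,v_\ell}$. Let $P_\ell$ be the conditional law of
$A_{\tau_\ell+2p}$.

Let $B$ be in the support of $\mu$, with $\chi(B)=1$. The path reaches $B$ if its next $2p$ cuts
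are at the left and the right endpoint of $B^{(1)}$, then at those of $B^{(2)}$, and so on, and
if it always enters the child containing $B$. Each of these cuts has $B$ on one side and one of
its $2p$ translates on the other, so \ref{T3} applies. The position of a cut in direction $j$
thus has a law that dominates $\delta\,dz/(p|A^{(j)}|)$ on the relevant set. The probabilities
of entering the required children multiply to $|B|/|A|$. Hence, on the support of $\mu$, by
\eqref{eq:mu},
\[
P_\ell(dB)\ge\Big(\frac\delta p\Big)^{2p}\frac{|B|}{|A|^3}\,\chi(B)\,dB
=\Big(\frac\delta p\Big)^{2p}\,\frac{|B|\cdot h^p|R|\cdot|R|}{2^p|A|^3}\,\chi(B)\,\mu(dB).
\]
Each of $|B|$, $h^p|R|$ and $|R|$ is at least $v_\ell|R|/\lambda_R\ge v_\ell/(aD)$. By
\eqref{eq:V}, this exceeds $|A|/Q$ and, if $\ell<L$, also $V_{\ell+1}$. So
$P_\ell\ge2\kappa\chi\mu$. Let $\mu_\ell'$ be the probability measure proportional to $\chi\mu$.
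Since $R$ is $v_\ell$-typical,
\begin{equation}\label{eq:minor}
P_\ell\ge\kappa\mu_\ell',\qquad \Big|\int\Psi\,d\mu_\ell'-u(v_\ell)\Big|\le2\eta .
\end{equation}

\medskip\noindent\emph{Step 4: repeating the attempt.} We use \eqref{eq:minor} as in the
splitting construction for Markov chains \cite{nummelin}. Let $\zeta_1,\dots,\zeta_L$ be uniform
on $[0,1]$, and independent of each other and of everything else. Let $\mathcal F_\ell$ be
generated by $\omega$, the path up to $\tau_\ell$ (the whole path if $\tau_\ell=\infty$) and
$\zeta_1,\dots,\zeta_{\ell-1}$. These $\sigma$-fields increase with $\ell$. Define the event
$E_\ell$ by the condition
\[
\zeta_\ell<\kappa\,\frac{d\mu_\ell'}{dP_\ell}(A_{\tau_\ell+2p})\quad\text{if level $\ell$ is good},
\qquad\qquad \zeta_\ell<\kappa\quad\text{otherwise}.
\]
We take a version of the derivative that is at most $1/\kappa$, and that vanishes at $B$ unless
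$\chi(B)=1$ and $|B|\ge v_\ell/(aD)$. Then $\Prob(E_\ell\mid\mathcal F_\ell)=\kappa$. If $\ell<L$
and $E_\ell$ occurs at a good level, then $\tau_\ell+2p<\tau_{\ell+1}$ by \eqref{eq:V}. Hence
$E_\ell\in\mathcal F_{\ell+1}$.

Write $\Phi=\varphi(e_n(\bU))$. At a good level, the Markov property gives
\begin{equation}\label{eq:regen}
\E[\Phi\one_{E_\ell}\mid\mathcal F_\ell]=\kappa\int\Psi\,d\mu_\ell' .
\end{equation}
At any other level, the left-hand side is at most $\kappa$ in absolute value. By \eqref{eq:good}
and \eqref{eq:minor},
\[
\E\big|\E[\Phi\one_{E_\ell}\mid\mathcal F_\ell]-\kappa u(v_\ell)\big|
\le2\kappa\eta+2\kappa\cdot4\eta=10\kappa\eta .
\]
Let $N_\ell$ be the event that none of $E_1,\dots,E_{\ell-1}$ occurs. Then
$N_\ell\in\mathcal F_\ell$ for $\ell\le L$, and
$\Prob(N_\ell\mid\mathcal F_1)=(1-\kappa)^{\ell-1}$ for $\ell\le L+1$. Decompose
\[
\Phi=\sum_{\ell=1}^L\one_{N_\ell}\one_{E_\ell}\Phi+\one_{N_{L+1}}\Phi ,
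\]
and condition the $\ell$-th term first on $\mathcal F_\ell$ and then on $\mathcal F_1$. This
yields
\begin{equation}\label{eq:forget}
\E\big|\E[\Phi\mid\mathcal F_1]-\bar u\big|\le10L\kappa\eta+(1-\kappa)^L
\le\eta':=11\eta+10\eta\log(1/\eta).
\end{equation}
The same bound holds in the pure-noise model, with the same $\bar u$. Therefore
\begin{equation}\label{eq:pure}
|\E\varphi(\xi_n)-\bar u|\le\eta' .
\end{equation}

\medskip\noindent\emph{Step 5: averaging over the cube.} We may assume $|g|\le1$. Let
$\mathcal A$ be the family of maximal nodes of volume at most $V_1$. The part of the cube that it
does not cover has expected volume $\Prob(\tau_1=\infty)\le\eta$. Replacing $g$ by $g_A$ on each
$A\in\mathcal A$ has expected $L_1$-cost $o(1)$, by Lemma~\ref{lem:path}(b). Given $\omega$ and
$\mathcal A$, the subtrees rooted in $\mathcal A$ are independent. Hence
\[
\sum_{A\in\mathcal A}g_A\int_A\big(\varphi(e_n)-\bar u\big)
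\]
has conditional variance at most $\sum_A|A|^2\le V_1\to0$. Its conditional mean is
$\sum_Ag_A|A|(\Psi(A)-\bar u)$. The expected absolute value of this mean is at most
$\E[|\Psi(A_{\tau_1})-\bar u|;\tau_1<\infty]$, and this is at most $\eta'$ by
\eqref{eq:forget}. Together with \eqref{eq:pure}, we find that the upper limit of the left-hand
side of \eqref{eq:hom} is at most $2\eta+2\eta'$. Letting $\eta\to0$ proves \eqref{eq:hom} for
compactly supported $C^1$ functions.

A continuous $\varphi$ of at most quadratic growth can be approximated by such functions in the
norm $\sup_z|\varphi(z)|/(1+|z|^{q'})$. So \eqref{eq:hom} holds for it as well, by
Lemma~\ref{lem:sparse}(b). That lemma also gives $\sup_n\E|\xi_n|^{q'}<\infty$.

\medskip\noindent\emph{Step 6: the limit law.} Under \ref{B4}(i), $\bar u$ does not depend on $n$
or $a_n$. Since $\eta$ is arbitrary in \eqref{eq:pure}, $\E\varphi(\xi_n)$ converges for every
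compactly supported $C^1$ function $\varphi$, and the limit does not depend on the sequence
$(a_n)$. The moment bound then gives convergence in distribution and convergence of the first
two moments.

It remains to show that $\E\xi^2>0$. Under $\E_0$, every prediction is one of finitely many
weighted means of noise variables, and all of these are almost surely non-zero by \ref{B2}. So
we can choose $\varphi$ with $0\le\varphi\le1$, $\varphi(0)=0$ and $u(v_0)\ge1/2$. Fix any
$\eta<1/8$. Since $v_L=v_0$, we obtain from \eqref{eq:good}, \eqref{eq:minor} and
\eqref{eq:regen} at level $L$ that
\[
\E\varphi(\xi)=\lim_n\E\varphi(\xi_n)\ge\kappa\,(1/2-2\eta)(1-4\eta)>0 .
\]
Hence $\Prob(\xi\ne0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting $T=m+\sigma e_n$ in \eqref{eq:J} gives
\[
J(T)=I(j)+\int G_1e_n+\int G_2e_n^2 .
\]
Here, with $f^{[j]}$ denoting the density of $\bX^{[j]}$,
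\[
G_1(\bx)=2f^{[j]}(\bx)\,\sigma(\bx)\big(m(\bx)-\E[m(\bX)\mid\bX^{[j]}=\bx]\big),\qquad
G_2=\sigma^2\,(f^{[j]}-f).
\]
Both functions are bounded, and $\Delta_n(j)=\E[\xi_n]\int G_1+\E[\xi_n^2]\int G_2$. Applying
Proposition~\ref{prop:hom} with $\varphi(z)=z$ and $\varphi(z)=z^2$ shows that
$\E|J(T)-I(j)-\Delta_n(j)|\to0$. The RFPIM is an average of $M$ variables distributed as $S$. So
by Lemma~\ref{lem:oob},
\[
\sup_M\E\big|\Ioob(j)-I(j)-\Delta_n(j)\big|\le\E|S-I(j)-\Delta_n(j)|\longrightarrow0 .
\]
The last assertion of the theorem follows from the convergence of the moments of $\xi_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For constant $\sigma$ we have
$\Delta_n(j)=2\sigma\,\E[\xi_n]\,\big(\E m(\bX^{[j]})-\E m(\bX)\big)$. The last factor vanishes
in cases (a) and (c). In case (b), changing the sign of all responses in the pure-noise model
preserves the law of the data and, by \ref{T1}, changes the sign of the prediction. So
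$\E\xi_n=0$. In case (d), $m(\bX^{[j]})=m(\bX)$ and $\sigma(\bX^{[j]})=\sigma(\bX)$.
\end{proof}

\begin{proof}[Proof that \eqref{eq:cons} fails in the second example]
We follow the argument that \cite{csw} give for CART. Every leaf is an interval with one in-bag
point. So a tree predicts at $x$ the response of the nearest in-bag point to the left or to the
right of $x$. Thus $m_n(x)$ is a convex combination of the responses, in which the $i$-th
nearest observation on either side has weight at most $(1-(i-1)/n)^n\le2^{1-i}$.

Choose $y>0$ with $\Prob(\epsilon>y)>0$, and condition on the features. With probability at least
$\Prob(\epsilon>y)^{2r}$, all responses of rank $i\le r$ on both sides exceed $y$. On this event,
$m_n(x)\ge y(1-2^{2-r})-W$, where $W$ is the sum of the absolute responses of rank $i>r$ with
weights $2^{1-i}$. The variable $W$ is independent of the event and has mean at most $2^{2-r}$.
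For a large fixed $r$, the probability that $m_n(x)\ge y/2$ is therefore bounded away from zero,
uniformly in $n$ and $x$.
\end{proof}

\end{document}
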